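\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{prop}{Proposition}
\newtheorem{lemm}{Lemma}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cF}{\mathcal{F}_{[0,1]}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bt}{\bm{t}}
\newcommand{\bzero}{\bm{0}}
\newcommand{\dif}{\mathop{}\!\mathrm{d}}

\title{A short proof that smooth copulas can have\\ nowhere bounded densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In any dimension $d \geq 2$, evaluating a probability density on the unit interval at the sum of the coordinates modulo one produces a copula density. Lalancette and Zimmerman found that the resulting copula is always $d-1$ times continuously differentiable, although its density may be finite everywhere and unbounded on every nonempty open set. We give a simpler proof. The copula is an alternating sum of values of the $d$-fold antiderivative of the univariate density, so its smoothness follows from the chain rule. The same formula gives explicit bounds on all partial derivatives of order at most $d-1$. For the irregular example, a single observation about level sets yields both its essential unboundedness and the uncountability of its singular set.
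\end{abstract}

\section{Introduction}

Fix a dimension $d \geq 2$. A \emph{copula} is the distribution function $C$ of a probability measure on $[0,1]^d$ with uniform marginals, meaning that in each coordinate,
\begin{equation}\label{eq:marginal}
    C(1,\dots,1,u,1,\dots,1) = u, \quad 0 \leq u \leq 1.
\end{equation}
A density of such a measure is called a \emph{copula density}. Statistical theory often asks for regularity of $C$. For instance, continuous first order partial derivatives ensure weak convergence of the empirical copula process of a random sample \citep{segers2012}. It is natural to ask how much regularity such assumptions force on the density.

\citet{lz2022}, hereafter LZ, showed that they do not even force local boundedness near a single point. For a probability density $f$ on $[0,1]$, called the \emph{generator}, they consider
\begin{equation}\label{eq:def}
    c_f(\bu) := f\big((u_1 + \dots + u_d) \bmod 1\big), \qquad C_f(\bu) := \int_{[\bzero,\bu]} c_f(\bv) \dif\bv, \quad \bu \in [0,1]^d.
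\end{equation}
Their main result consists of the following three assertions.
\begin{enumerate}
    \item[(A)] For every generator $f$, the function $C_f$ is a copula (their Proposition 1).
    \item[(B)] For every generator $f$, the partial derivatives of $C_f$ of order at most $d-1$ exist and are continuous and bounded. If $d \geq 3$, those of order two are at most $1$ in absolute value (their Proposition 3 and the remark following its proof).
    \item[(C)] There is a generator $f^*$ for which $c_{f^*}$ is finite everywhere and unbounded on every nonempty open subset of $[0,1]^d$. It is given by an explicit series, redefined on the null set where the series diverges, and that set is uncountable (their Section 3.2 and Proposition 6).
\end{enumerate}
Most of the work goes into (B). LZ prove a continuity lemma for partial integrals of $c_f$, and then treat the first order, mixed second order and repeated second order derivatives in turn. Higher orders are only sketched. The uncountability in (C) rests on a doubly indexed family of intervals fitted to the weights of the series, together with Baire's theorem and a counting argument. The family and the example reappear in \citet{lz2025}. We have seen only excerpts of that paper, and our comparisons refer to the 2022 text.

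This paper makes two simplifications. First, in Section~\ref{sec:closed}, we evaluate the integral in \eqref{eq:def} before differentiating it. Assertion (B) can then be read off the resulting formula, for all orders at once and up to the boundary of the hypercube, with no continuity lemma and no differentiation of multiple integrals. Second, in Section~\ref{sub:irregular}, we deduce (C) from the fact that the upper level sets of the series have dense interiors, which removes the intervals and the counting. We use only Tonelli's theorem, the continuity of indefinite integrals and elementary calculus, with Baire's theorem added for the uncountability.

The ingredients have precedents. Copulas built from periodic functions were studied by \citet{alfonsi2005}. As we recall their paper, it expresses the bivariate copulas through a double primitive, so the case $d=2$ of \eqref{eq:closed} below should be credited to them. Alternating sums over the vertices of a box are classical for sums of uniform variables \citep{olds1952,bradley2002}, and the identity in Lemma~\ref{lemm:box} is a standard one from the calculus of finite differences. Placing an integrable singularity at every rational is a textbook device \citep[Chapter 2, Exercise 25]{folland1999}, and the use of Baire's theorem follows LZ. Our contribution is the resulting short proof in every dimension, along with the explicit bounds in Proposition~\ref{prop:smooth}.

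\subsection{Notation and conventions}

Vectors are set in bold, and $[\bzero,\bt] := \prod_j [0,t_j]$. Let $\cF$ be the set of measurable functions $f : [0,1] \to [0,\infty]$ with integral $1$. We identify each $f \in \cF$ with the periodic function $x \mapsto f(x \bmod 1)$ on $\R$. Thus $c_f(\bu) = f(u_1 + \dots + u_d)$, and
\begin{equation}\label{eq:period}
    \int_0^1 f(x+v) \dif v = 1, \quad x \in \R.
\end{equation}
For $\varphi : \R \to \R$ and $t \in \R$, let $\Delta_t \varphi(x) := \varphi(x+t) - \varphi(x)$. These difference operators commute with one another. Subsets of $[0,1]^d$ are called open if they are relatively open.

\section{A closed form for $C_f$ and its consequences}\label{sec:closed}

\subsection{The closed form}

Given $f \in \cF$, define its iterated antiderivatives on $\R$ by
\[
    F_0 := f, \qquad F_k(x) := \int_0^x F_{k-1}(y) \dif y, \quad k \geq 1.
\]
Since $f$ is locally integrable, $F_1$ is continuous. By the fundamental theorem of calculus, $F_d$ is therefore $d-1$ times continuously differentiable, with
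\begin{equation}\label{eq:derivs}
    F_d^{(k)} = F_{d-k}, \quad 0 \leq k \leq d-1.
\end{equation}
We begin with assertion (A) and the formula on which (B) rests.

\begin{prop}\label{prop:closed}
For every $f \in \cF$, the function $C_f$ is a copula with density $c_f$, and
\begin{equation}\label{eq:closed}
    C_f(\bu) = \sum_{J \subseteq \{1,\dots,d\}} (-1)^{d-|J|} F_d\bigg( \sum_{j \in J} u_j \bigg), \quad \bu \in [0,1]^d.
\end{equation}
\end{prop}

The following lemma contains the one computation we need.

\begin{lemm}\label{lemm:box}
For every $f \in \cF$, $k \geq 1$, $\bt \in [0,1]^k$ and $x \in \R$,
\[
    \Delta_{t_1} \cdots \Delta_{t_k} F_k(x) = \int_{[\bzero,\bt]} f(x + v_1 + \dots + v_k) \dif\bv \in [0,1].
\]
\end{lemm}

\begin{proof}
By the definition of $F_k$,
\begin{equation}\label{eq:step}
    \int_0^t F_{k-1}(x+v) \dif v = \Delta_t F_k(x).
\end{equation}
This gives the identity for $k=1$. For $k \geq 2$, Tonelli's theorem and induction turn the integral over $[\bzero,\bt]$ into $\int_0^{t_k} \Delta_{t_1} \cdots \Delta_{t_{k-1}} F_{k-1}(x+v) \dif v$. The integrand is a finite linear combination of translates of $F_{k-1}$, and applying \eqref{eq:step} to each of them gives the identity. Finally, as $f \geq 0$, the integral over $[\bzero,\bt]$ lies between $0$ and the integral over $[0,1]^k$, which equals $1$ by \eqref{eq:period}.
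\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:closed}]
If $u_i = 1$, then integrating first in $v_i$ and using \eqref{eq:period} gives $C_f(\bu) = \prod_{j \neq i} u_j$. Since $d \geq 2$, this implies \eqref{eq:marginal}, so the non-negative function $c_f$ is a copula density. By Lemma~\ref{lemm:box}, $C_f(\bu) = \Delta_{u_1} \cdots \Delta_{u_d} F_d(0)$, which expands to \eqref{eq:closed}.
\end{proof}

\subsection{Smoothness of the copulas $C_f$}

We now turn to assertion (B).

\begin{prop}\label{prop:smooth}
For every $f \in \cF$, the copula $C_f$ is the restriction to $[0,1]^d$ of a $d-1$ times continuously differentiable function on $\R^d$. If $D$ is a partial derivative of order $k \in \{1,\dots,d-1\}$ involving exactly $s$ distinct variables, then on $[0,1]^d$,
\[
    0 \leq DC_f \leq 1 \quad \text{if } s = k, \qquad\qquad |DC_f| \leq 2^{k-s-1} \quad \text{if } s < k.
\]
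In particular, if $d \geq 3$, every second order partial derivative is at most $1$ in absolute value.
\end{prop}

\begin{proof}
Up to sign, each term of \eqref{eq:closed} is $F_d$ composed with a linear function, so the sum is $d-1$ times continuously differentiable on $\R^d$.

For the bounds, we may assume by symmetry that $D$ involves $u_1,\dots,u_s$. It then annihilates every term of \eqref{eq:closed} for which $J$ does not contain $\{1,\dots,s\}$. By \eqref{eq:derivs}, the remaining terms give
\begin{equation}\label{eq:D}
    DC_f(\bu) = \big( \Delta_{u_{s+1}} \cdots \Delta_{u_d} F_{d-k} \big)(u_1 + \dots + u_s).
\end{equation}
By Lemma~\ref{lemm:box}, the last $d-k$ differences turn $F_{d-k}$ into a function from $\R$ to $[0,1]$. This leaves $k-s$ differences. If there are any, the first produces a function with values in $[-1,1]$, and each further one at most doubles the supremum norm.
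\end{proof}

\section{Two examples}

\subsection{A piecewise constant generator}

Our first example illustrates \eqref{eq:D} and is not needed for (A)--(C). Let $f$ equal $2$ on $[0,1/2)$ and $0$ on $[1/2,1)$. Along the multiples of $1/2$, the function $\Delta_{1/2} F_1$ alternates between $1$ and $0$, so $\Delta_{1/2}^{m+1} F_1$ alternates between $\pm 2^{m-1}$ for each $m \geq 1$. When $s < k = d-1$, taking $m = k-s$ in this statement and using \eqref{eq:D} gives
\[
    |DC_f(1/2,\dots,1/2)| = 2^{k-s-1}.
\]
Thus the constant $2^{k-s-1}$ in Proposition~\ref{prop:smooth} cannot be improved at order $d-1$.

\subsection{A nowhere bounded generator}\label{sub:irregular}

Take any $g \in \cF$ such that $g(t) \to \infty$ as $t \downarrow 0$, for instance $g(t) = 1/(2\sqrt{t})$. Take also any weights $w_q > 0$, indexed by $\QQ_1 := \QQ \cap (0,1)$, that sum to $1$. Recalling that $g$ is extended periodically, set
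\[
    h^*(x) := \sum_{q \in \QQ_1} w_q\, g(x+q), \qquad A := \{x \in [0,1] : h^*(x) = \infty\}.
\]
By Tonelli's theorem and \eqref{eq:period}, $h^* \in \cF$, so $A$ is a null set. Let $f^*$ equal $h^*$ where the latter is finite, and $0$ elsewhere. Then $f^* \in \cF$, and Propositions~\ref{prop:closed} and~\ref{prop:smooth} apply to it. The generator of LZ is the special case in which $g(0) = 1/2$ and $g(t) = \big(t^{-1/2} + (1-t)^{-1/2}\big)/4$ for $0<t<1$. The next result therefore proves (C) for their own example.

\begin{prop}\label{prop:irregular}
For $g$ and $(w_q)$ as above, the copula density $c_{f^*}$ is finite everywhere. For every nonempty open $U \subseteq [0,1]^d$ and every integer $M \geq 1$, it exceeds $M$ on a subset of $U$ of positive measure. Moreover, $A$ is uncountable.
\end{prop}

\begin{proof}
Finiteness holds by construction. Let $G_M$ be the interior of $\{x \in \R : h^*(x) > M\}$. For each non-integer rational $r$, there is a $q \in \QQ_1$ such that $r+q$ is an integer, and then
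\[
    h^*(r+t) \geq w_q\, g(t) \longrightarrow \infty, \quad t \downarrow 0.
\]
Hence $G_M$ contains an open interval with left endpoint $r$, and so $G_M$ is dense in $\R$.

The values of $u_1 + \dots + u_d$ on $U$ cover an open interval. The open set $\{\bu \in U : u_1 + \dots + u_d \in G_M\}$ is thus nonempty, so it has positive measure, and $c_{h^*} > M$ on it. By Proposition~\ref{prop:closed}, $c_{h^*}$ is integrable. It is therefore finite, and equal to $c_{f^*}$, almost everywhere. This proves the second claim.

Finally, Baire's theorem states that a countable intersection of dense open subsets of $\R$ is dense. If $A$ were countable, some $x \in (0,1)$ would then lie in all the sets $G_M$, $M \geq 1$, and $\R \setminus \{a\}$, $a \in A$. This would mean that $h^*(x) = \infty$ while $x \notin A$, which is impossible.
\end{proof}

\begin{rem}
Since the sets in Proposition~\ref{prop:irregular} have positive measure, every real-valued version of the density of $C_{f^*}$ is unbounded near every point, and hence nowhere continuous. In particular, $C_{f^*}$ is not $d$ times continuously differentiable on any nonempty open set, so the order $d-1$ in Proposition~\ref{prop:smooth} is optimal.
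\end{rem}

\section{Discussion}

Formula \eqref{eq:closed} explains how a copula and its density can differ so much in regularity. The density is a function of $f$ itself, whereas the copula is a finite sum of values of $F_d$, in which $f$ has already been integrated $d$ times. The multivariate smoothness statement thus reduces to the continuity of the single univariate function $F_1$.

LZ also suggest the densities $f(\varepsilon_1 u_1 + \dots + \varepsilon_d u_d)$ with signs $\varepsilon_j \in \{-1,1\}$, and expect their smoothness result to persist. Our argument covers this case. For $\varepsilon = \pm 1$, equation \eqref{eq:period} still holds with $\varepsilon v$ in place of $v$, and \eqref{eq:step} becomes $\int_0^t F_{k-1}(x + \varepsilon v) \dif v = \varepsilon \Delta_{\varepsilon t} F_k(x)$. Lemma~\ref{lemm:box} then holds for the signed sum with $\varepsilon_j \Delta_{\varepsilon_j t_j}$ in place of $\Delta_{t_j}$, and the copula is
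\[
    \varepsilon_1 \cdots \varepsilon_d \sum_{J \subseteq \{1,\dots,d\}} (-1)^{d-|J|} F_d\bigg( \sum_{j \in J} \varepsilon_j u_j \bigg).
\]
The chain rule only contributes additional signs, so the smoothness in Proposition~\ref{prop:smooth} and the bounds on absolute values are unchanged.

We have not revisited the results of LZ on dependence properties, such as Spearman's $\rho$ and tail behaviour, which play no role in (A)--(C). Nor have we determined the best bounds on repeated partial derivatives of order below $d-1$, for which \eqref{eq:D} would be the natural starting point.

\end{document}
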